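# Two-Stage Regression Adjustment and the Worst-Case Value of Adaptivity in Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized experiments use covariates either to balance the treatment groups or to adjust the outcomes by regression. An experiment that observes outcomes as it runs can also learn what to balance. We study the value of this adaptivity for estimating the average treatment effect of $n$ units with bounded outcomes, in the worst case over the individual effects.

Our main result applies to any sequential design and estimator whose squared error bound, over a star-shaped outcome class, holds on every subpopulation. It converts them into a *two-stage* experiment with an exactly unbiased, regression adjusted estimator, and loses a factor $O(\log^6 n)$. For independent random outcomes and an unbiased original estimator, the loss multiplies only the excess over the oracle variance.

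One stage is not enough. When the total outcome is a Lipschitz function of one unknown covariate among at most $n^2$, the minimax mean squared error over covariate matrices is, up to logarithms, $n^{-5/3}$ with one stage and $n^{-9/5}$ with two or more. Finally, in the setting of the main result with fixed outcomes, adaptivity can at most square the normalized error, up to logarithms, and some classes attain this gain.

## 1 Introduction

The precision of a randomized experiment depends on how it uses pre-treatment covariates. Design-based methods, such as the Gram–Schmidt walk (GSW) of Harshaw et al. [11] and its online counterpart [3], balance a chosen set of features. Regression adjustment instead subtracts a fitted outcome model. Ghadiri et al. [9] compared the two in finite populations, and showed that coin flips followed by cross adjustment come close to the GSW guarantee. Abadie et al. [1] sharpened this by leave-one-out adjustment. Cytrynbaum [7] studies minimax rates for the excess variance of balancing designs.

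These methods choose assignments without looking at outcomes. Another line of work uses a pilot, or several batches, to learn assignment probabilities, strata or balancing scores [10, 6, 21, 12, 16, 22]. Its efficiency theory is asymptotic. In particular, Armstrong [4] shows that no sequential design improves on the first-order variance bound targeted by two-stage designs.

A first-order bound does not measure the cost of learning the outcome model, which is the term that separates the methods above in finite samples. It leaves open whether adaptivity lowers that cost, and whether further rounds keep lowering it. In bandit problems every additional batch improves the regret exponent [18]. We show that in treatment effect estimation, for the worst-case risk defined next, the second stage can improve the exponent and later stages cannot.

### 1.1 Problem Statement: Adaptive Treatment Effect Estimation

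There are $n\ge2$ units with known covariates. A *population* consists of independent pairs of potential outcomes $(y_i^{(1)},y_i^{(0)})\in[-1,1]^2$. It is *fixed* if the pairs are deterministic, which is the setting of [9]. Put
$$t=y^{(1)}-y^{(0)},\qquad \mu=y^{(1)}+y^{(0)},\qquad f=\mathbb E\mu,\qquad \tau=\frac1n\sum_i t_i .$$
If unit $i$ receives arm $z_i\in\{\pm1\}$, then twice its observed outcome is
$$u_i=\mu_i+z_it_i. \tag{1}$$

An *experiment* on $S\subseteq[n]$ draws a seed $\omega$. It then repeatedly picks an unassigned unit of $S$, picks its arm, and observes $u_i$. Each choice may depend on the covariates, the seed and all earlier outcomes. Finally it outputs an estimate $\widehat T$ of $T_S=\sum_{i\in S}t_i$. For $S=[n]$ we write $\widehat\tau=\widehat T/n$.

The experiment has *$k$ stages* if it assigns the units in $k$ batches, each depending only on the outcomes of earlier batches. It is *Bernoulli* if the arms are independent fair coins. It is *unbiased* if $\mathbb E\widehat T=T_S$ on every fixed population. Its *excess risk* is
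$$\mathbb E(\widehat T-T_S)^2-\sum_{i\in S}\operatorname{Var}(\mu_i).$$
The subtracted term is the error of the oracle estimator $\sum_i z_i(u_i-f_i)$ under fair coins. It vanishes for fixed populations.

A *procedure* specifies an experiment for every $S\subseteq[n]$. Let $\Phi(f)$ be the supremum of its excess risk over all $S$ and all fixed populations with $\mu=f$. Let $\Phi^*(f)$ be the supremum over all $S$ and all populations with $\mathbb E\mu=f$.

For a class $F\subseteq[-2,2]^n$, let $V_k(F)$ be the infimum of $\sup_{f\in F}\Phi(f)$ over $k$-stage procedures, biased or not. We write $V_0$ for Bernoulli procedures and $V_\infty$ for unrestricted ones, so that
$$V_0\ge V_1\ge V_2\ge\dots\ge V_\infty .$$
A class is *star-shaped* if $\alpha F\subseteq F$ for $0\le\alpha\le1$. Linear, sparse, smooth and monotone models with norm bounds are examples.

Throughout, $\ell=\log(2n)$, and $c,C$ are positive absolute constants.

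### 1.2 Our Contributions

#### 1.2.1 From Any Number of Stages to Two

**Theorem 1** (Two stages). *Let $L=16+12\lfloor\log_2n\rfloor$. For every procedure $\mathcal A$ there is an unbiased two-stage experiment on $[n]$ with the following guarantees, where $\Phi$ and $\Phi^*$ refer to $\mathcal A$.*

*(a) On every fixed population,*
$$n^2\,\mathbb E(\widehat\tau-\tau)^2\le C\ell^6\,\Phi(\mu/L).$$

*(b) If the experiments of $\mathcal A$ are unbiased, then on every population,*
$$n^2\,\mathbb E(\widehat\tau-\tau)^2\le\sum_i\operatorname{Var}(\mu_i)+C\ell^6\,\Phi^*(f/L).$$

*The experiment uses an expected polynomial number of arithmetic operations and simulated runs of $\mathcal A$. In particular, $V_2(F)\le C\ell^6V_\infty(F)$ for every star-shaped $F$.*

The conversion needs no outcome model and no knowledge of $\Phi$. In part (a), $\mathcal A$ may be biased and may assign arms deterministically. The new experiment always has the same form: a coin-flip pilot, a kernel balancing design, and a regression adjusted Horvitz–Thompson estimator. In part (b) the leading term has constant exactly one.

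The benchmark has two restrictions. First, the guarantee of $\mathcal A$ must hold on subpopulations. This is automatic for a bound on $\mathbb E(\widehat T-T_S)^2$ proved for all covariate matrices with at most $n$ rows. Second, $\Phi$ and $\Phi^*$ are worst cases over the effects and the noise. They do not credit $\mathcal A$ for gains that occur only when the two arms have unequal variances.

#### 1.2.2 The Second Stage Changes the Rate

For $X\in[0,1]^{n\times d}$, let $F_X$ consist of the vectors $(\varphi(X_{ij}))_{i\le n}$, where $j\in[d]$ and $\varphi:[0,1]\to[-1,1]$ is 1-Lipschitz.

**Theorem 2** (One unknown relevant covariate).

*(a) For every $X$ with $d\le n^2$,*
$$V_0(F_X)\le Cn^{1/3},\qquad V_2(F_X)\le Cn^{1/5}\ell^{3/2}.$$
*Both bounds are attained by unbiased polynomial-time experiments. They also bound the excess risk of these experiments on random populations with $f\in F_X$.*

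*(b) For every sufficiently large prime $n$ there is an $X$ with $d\le n^2$ such that*
$$V_1(F_X)\ge cn^{1/3}/\ell,\qquad V_\infty(F_X)\ge cn^{1/5}/\ell^2 .$$
*These lower bounds hold already for $S=[n]$.*

On this class, every design that ignores outcomes is polynomially suboptimal, whatever estimator follows it. This includes GSW with any features and any regression adjustment. One stage pays the cost of *estimating* a Lipschitz function. Two stages pay only the cost of *detecting* one, which is Ingster's testing rate [13].

#### 1.2.3 The Largest Possible Gain

**Theorem 3** (Square law).

*(a) For every star-shaped $F$, $V_0(F)\le C\sqrt{n\ell\,V_\infty(F)}$. This remains true if the Bernoulli experiments are required to be unbiased.*

*(b) For every sufficiently large prime $n$ and every integer $M\in[n^{2/3},n/2]$, there is a star-shaped $F$ with $V_1(F)\ge cM/\ell$ and $V_2(F)\le C\ell^{3/2}M^2/n$.*

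Write $\delta_k=V_k/n$ for the error on the scale of the unadjusted estimator. Part (a) says that $\delta_\infty\ge c\delta_0^2/\ell$. Part (b) says that two stages attain this limit, up to logarithms, throughout the range $\delta_0\ge n^{-1/3}$.

### 1.3 Roadmap

Section 2 explains the ideas and Section 3 collects notation. Section 4 proves Theorem 1, and Section 5 proves Theorems 2 and 3. The appendices contain the analysis of the balancing design and the lower bound calculation.

## 2 Technical Overview

**Balancing the pilot.** A coin-flip pilot creates imbalance, and balancing only the remaining units would leave that error in place. We use a biased coin design whose probabilities stay in $[1/4,3/4]$. Each such coin is, with probability one half, a fair coin. The fair flips can therefore be made before the balancing kernel is known. They serve as the pilot, and the other flips compensate for them.

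**Replaying an adaptive experiment.** Ghadiri et al. [9] use (1) to view $u$ as a noisy copy of $\mu$. When the signs of $t$ are random, the law of this copy does not depend on the design, even an adaptive one. So one vector $u$ can be replayed through $\mathcal A$ many times, on different subpopulations. Each replay gives a sign vector $z$ and an estimate of $z^\top f$.

**From replays to a kernel.** We regress these estimates on the sign vectors. The central fact is that signings of random subsets, however they are chosen, have a second moment matrix with few small eigenvalues. Its inverse is then a suitable balancing kernel on half of the units. Repeating this $O(\log n)$ times covers all units. The repetitions use disjoint parts of the same pilot, so they require no further stages.

## 3 Preliminaries

We write $\|e\|_A^2=e^\top Ae$. Subscripts by sets denote restriction. The matrix $A^{\rm off}$ is $A$ with its diagonal set to zero, and $\lambda_k(A)$ is the $k$-th smallest eigenvalue.

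A *kernel* is a positive semidefinite matrix $K$ with diagonal entries at most one. For $K=YY^\top$ and $U\subseteq[n]$, define the ridge loss
$$\mathcal L_{K,U}(e)=e_U^\top(I+K_{UU})^{-1}e_U=\min_b\left(\|(e-Yb)_U\|_2^2+\|b\|_2^2\right). \tag{2}$$
It increases with $U$. By Schur complements, every positive definite $A$ satisfies
$$e_G^\top(A_{GG})^{-1}e_G\le e^\top A^{-1}e . \tag{3}$$

Let $\xi$ have independent mean-zero coordinates bounded by an absolute constant. Let $A_1,\dots,A_d$ have operator norm at most 2 and squared Frobenius norm at most $M$. The Hanson–Wright inequality [20] and a union bound give
$$\mathbb E\max_j\left|\xi^\top A_j\xi-\mathbb E\,\xi^\top A_j\xi\right|\le C\left(\sqrt{M\log 2d}+\log 2d\right). \tag{4}$$

## 4 Two-Stage Treatment Effect Estimation

### 4.1 Two-Stage Cross Adjustment

A *pilot sample* is a set $R$ containing each unit independently with probability $1/6$, together with the values $u_i$, $i\in R$, under independent fair assignments. A *learner* maps a pilot sample, possibly at random, to a vector $\widehat f\in\mathbb R^n$ and a kernel $K$. All our learners have bounded output.

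> **Algorithm 1: Two-stage cross adjustment**
>
> 1. Place each unit independently and uniformly in one of three folds $A_0,A_1,A_2$, indexed modulo 3. Draw independent $w_i\in\{-1,0,1\}$ with probabilities $1/4,1/2,1/4$.
> 2. **Stage 1.** If $w_i\ne0$, assign $z_i=w_i$ and observe $u_i$.
> 3. For each $s$, run the learner on the observed units of $A_{s-1}$ to obtain $(\widehat f^s,K^s)$.
> 4. **Stage 2.** Go through each fold $A_s$ in increasing order. Let $\beta_i$ be $-(24\ell)^{-1}\sum_{j\in A_s,\,j<i}K^s_{ij}z_j$, clipped to $[-1/2,1/2]$. If $w_i=0$, draw $z_i\in\{\pm1\}$ with mean $2\beta_i$.
> 5. Observe the remaining outcomes and return $\widehat T=\sum_s\sum_{i\in A_s}z_i(u_i-\widehat f^s_i)$.

Step 5 is the cross-adjusted estimator of [5, 9]. Step 4 is a clipped form of the self-balancing walk [2, 8], which Arbour et al. [3] introduced to experimental design. We prove the version of its guarantee that we need in Appendix A.

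**Lemma 4.** *Fix a fold $A$ and a kernel $K$. Over the randomness of $w_A$ and of Step 4, $\mathbb Ez_A=0$ and $\mathbb Ez_Az_A^\top\preceq25\ell\,(I+K_{AA})^{-1}$.*

**Lemma 5.** *Algorithm 1 is unbiased, and on every population its excess risk is at most*
$$75\ell\;\mathbb E\,\mathcal L_{K,R^c}(f-\widehat f).$$
*If the learner always returns $K=0$, the experiment is Bernoulli and $75\ell$ can be replaced by 3.*

*Proof.* By (1), $\widehat T-T_{[n]}=\sum_sE_s$, where $E_s=\sum_{i\in A_s}z_i(\mu_i-\widehat f_i^s)$.

Condition on the folds and the potential outcomes. Let $W_s$ collect $w_{A_s}$, the random numbers of Step 4 in $A_s$, and the seed of the learner trained on $A_s$. The $W_s$ are independent. The pair $(\widehat f^s,K^s)$ is a function of $W_{s-1}$, and $E_s$ is a function of $(W_{s-1},W_s)$.

Lemma 4 gives $\mathbb E[E_s\mid W_{s-1},W_{s+1}]=0$, which proves unbiasedness. Since $E_{s-1}$ is a function of $(W_{s+1},W_{s-1})$, it also gives $\mathbb EE_sE_{s-1}=0$. This covers all three pairs of folds.

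Now condition only on the folds. The vector $(\mu-f)_{A_s}$ is independent of $(z_{A_s},\widehat f^s)$, because the latter uses outcomes from $A_{s-1}$ only. So the excess risk equals
$$\sum_s\mathbb E\Big(\sum_{i\in A_s}z_i(f_i-\widehat f^s_i)\Big)^2 .$$
The observed units of $A_{s-1}$ form a pilot sample $R$, and $A_s\subseteq R^c$. Lemma 4 and the monotonicity of (2) give the bound. If $K=0$, every $\beta_i$ is zero and the signs are independent and fair. ∎

### 4.2 Replaying an Adaptive Experiment

Fix a procedure $\mathcal A$. We treat both parts of Theorem 1 together. Call a random vector $\xi$ *admissible* if its coordinates are independent, lie in $[-1,1]$, and are symmetric (in case (a)) or have mean zero (in case (b)). Let $\Phi^\circ$ denote $\Phi$ in case (a) and $\Phi^*$ in case (b).

To *replay* a vector $u$ on $S$, run the experiment for $S$ with a fresh seed. Whenever it assigns unit $i$, answer $u_i$, whichever arm it chose. Record its assignment vector $z$, with zeros outside $S$, and the number
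$$h=z^\top u-\widehat T,\quad\text{clipped to }[-n,n].$$
For $S=\emptyset$, put $z=0$ and $h=0$.

**Lemma 6.** *Let $f\in[-1,1]^n$ and let $\xi$ be admissible. A replay of $f+\xi$ on any $S$ satisfies $\mathbb E(h-z^\top f)^2\le\Phi^\circ(f)$. The bound uses only the risk of the experiment for this $S$.*

*Proof.* Since $|z^\top f|\le n$, clipping can only reduce the error. Before clipping, $z^\top f-h=\widehat T-z^\top\xi$. So it suffices to bound $\mathbb E(\widehat T-z^\top\xi)^2$.

*Case (a).* Condition on the seed and on the magnitudes $|\xi_i|$. Then $\xi_S$ is uniform on the finite set $Q=\prod_{i\in S}\{\pm|\xi_i|\}$. Map $\xi_S$ to $t\in Q$ by $t_i=z_i\xi_i$, where $z$ comes from the replay.

Consider a real run, with the same seed, on the fixed population with $\mu=f$ and effects $t$. By (1) and induction on the steps, it makes the same choices as the replay and observes $f_i+\xi_i$. Hence $t$ determines $\xi_S$, and the map is a bijection of $Q$. Thus $t$ is uniform on $Q$ for every seed, and is therefore independent of the seed. As $z^\top\xi=T_S$, our quantity is an average of risks on fixed populations with $\mu=f$. Their outcomes $(f_i\pm t_i)/2$ lie in $[-1,1]$.

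*Case (b).* We use the Cramér–Rao argument. Assume $\Phi^*(f)<\infty$, and put $v=\sum_{i\in S}\operatorname{Var}\xi_i$. The replay is a real run on the population $y^{(1)}=y^{(0)}=(f+\xi)/2$, so $\mathbb E\widehat T^2-v\le\Phi^*(f)$. In the order of assignment, $z^\top\xi$ is a sum of martingale differences, so $\mathbb E(z^\top\xi)^2=v$.

For $|\theta|<1$, let $2y_i^{(1)}-f_i$ and $2y_i^{(0)}-f_i$ be independent, with densities $1+\theta x$ and $1-\theta x$ relative to the law of $\xi_i$. This population has $\mathbb ET_S=\theta v$. The likelihood ratio of a run on it, relative to the replay, is $\prod_{i\in S}(1+\theta z_i\xi_i)$. Unbiasedness gives
$$\mathbb E\Big[\widehat T\prod_{i\in S}(1+\theta z_i\xi_i)\Big]=\theta v .$$
Comparing coefficients of $\theta$ yields $\mathbb E[\widehat T\,z^\top\xi]=v$. Therefore $\mathbb E(\widehat T-z^\top\xi)^2=\mathbb E\widehat T^2-v\le\Phi^*(f)$. ∎

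### 4.3 Regression on Replays

Let $U\subseteq[n]$ have size $N\ge1$, and put $q=\lceil\log_2N\rceil$. To draw a *multiscale subset* of $U$, choose $s$ uniformly from $\{0,\dots,q\}$ and keep each unit independently with probability $2^{-s}$.

The next lemma is in the spirit of the relation between hereditary discrepancy and factorization norms [17]. We need subsets that are chosen independently of the data, because Lemma 6 applies only to those.

**Lemma 7** (Signings of random subsets). *Let $S$ be a multiscale subset of $U$. Let $z\in\{0,\pm1\}^U$ be any random vector with support $S$, and let $\Sigma=\mathbb Ezz^\top$. Then, with $c_0=2^{-16}$,*
$$\lambda_k(\Sigma)\ge\frac{c_0k}{N\ell}\qquad(1\le k\le N).$$

*Proof.* Write $\|B\|_{\infty\to1}=\max x^\top By$, the maximum being over sign vectors. This norm is invariant under transposition and does not increase on passing to a submatrix. Let $S,S'$ for now be independent subsets that keep each unit with probability $\delta$. We begin with a sampling estimate of the kind proved by Rudelson and Vershynin [19].

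For any matrix $B$ with rows indexed by $U$, we have $\|B_{S,:}\|_{\infty\to1}=\max_y\sum_{i\in S}|(By)_i|$. With independent fair signs $\varepsilon_i$, symmetrization and contraction [15] give
$$\mathbb E\|B_{S,:}\|_{\infty\to1}\le\delta\|B\|_{\infty\to1}+2\,\mathbb E\max_y\sum_{i\in S}\varepsilon_i(By)_i\le\delta\|B\|_{\infty\to1}+2\sqrt\delta\sum_j\|B_{:,j}\|_2 . \tag{5}$$

Let $P$ be an orthogonal projection of rank $k$. Then $\|P\|_{\infty\to1}\le N$ and $\sum_j\|P_{:,j}\|_2\le\sqrt{Nk}$. Applying (5) to $P_{:,S'}$ and then to $P$ gives
$$\mathbb E\|P_{S,S'}\|_{\infty\to1}\le\delta^2N+4\delta^{3/2}\sqrt{Nk}.$$

For a uniformly random subset $D\subseteq U$, we have $x^\top P^{\rm off}x=4\,\mathbb E_D\sum_{i\in D,\,j\notin D}x_ix_jP_{ij}$. For fixed $D$, the pairs $(S\cap D,S\setminus D)$ and $(S\cap D,S'\setminus D)$ have the same law. Hence the expected maximum of $|x^\top P^{\rm off}x|$ over signings $x$ of $S$ is at most $4\,\mathbb E\|P_{S,S'}\|_{\infty\to1}$. The diagonal of $P$ contributes $\delta k$ in expectation, whatever the signs. Therefore
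$$\mathbb E\min_{x\text{ a signing of }S}x^\top Px\ \ge\ \delta k\Big(1-4\frac{\delta N}k-16\sqrt{\frac{\delta N}k}\Big)\ \ge\ \frac{\delta k}2\qquad\text{if }\frac{\delta N}k\le2^{-11}. \tag{6}$$

Suppose $k\ge2^{11}$. Some scale $\delta=2^{-s}$ with $s\le q$ has $2^{-12}\le\delta N/k\le2^{-11}$. Let $P$ project onto the bottom $k$ eigenvectors of $\Sigma$. By (6),
$$\lambda_k(\Sigma)\ge\frac{\operatorname{tr}(P\Sigma)}k\ge\frac{k}{2^{13}N(q+1)} .$$

For $k<2^{11}$, use the scale $s=q$. At that scale each singleton has probability at least $1/(2eN)$, so $\Sigma\succeq I/(2eN(q+1))$.

In both cases $\lambda_k(\Sigma)\ge k/(2^{14}N(q+1))$. Finally, $q+1\le3\ell$. ∎

> **Algorithm 2: Regression on replays.** Input: $U$ and $u\in\mathbb R^U$.
>
> 1. Replay $u$ on $m=\lceil8N^4\ell^2/c_0^2\rceil$ independent multiscale subsets of $U$, obtaining $(z^r,h^r)$ for $r\le m$. Put $\widehat\Sigma=\frac1m\sum_rz^r(z^r)^\top$.
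> 2. Unless $\lambda_k(\widehat\Sigma)\ge c_0k/(2N\ell)$ for every $k$, repeat Step 1.
> 3. Return $\widehat\Sigma$ and $g=\arg\min_x\sum_r(h^r-x^\top z^r)^2$.

**Lemma 8.** *For every input, each attempt passes Step 2 with probability at least $1/2$. If $u=f_U+\xi$ with $f\in[-1,1]^n$ and $\xi$ admissible, then $\mathbb E\|g-f_U\|^2_{\widehat\Sigma}\le2\Phi^\circ(f)$.*

*Proof.* Given $u$, Lemma 7 applies to the second moment matrix $\Sigma$ of one replay. Also $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le N^2/m$. So with probability at least $1/2$ we have $\|\widehat\Sigma-\Sigma\|_F\le c_0/(2N\ell)$, and Weyl's inequality shows that the attempt passes.

Least squares is an orthogonal projection, so
$$\|g-f_U\|^2_{\widehat\Sigma}\le\frac1m\sum_r(h^r-f_U^\top z^r)^2 .$$
Given $u$, conditioning on passing at most doubles the expectation of the right side. Average over $u$ and apply Lemma 6. ∎

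### 4.4 Proof of Theorem 1

Algorithm 2 needs a value for every unit, while the pilot observes only some. Doeblin's splitting of a distribution fills in the others exactly.

**Lemma 9** (Imputation). *Suppose each unit of $U$ is observed independently with known probability $p\in(0,1)$, under a fair assignment. From the observations one can sample $\widetilde u\in\mathbb R^U$ so that the coordinates of $\widetilde u-f_U$ are independent, have mean zero, and are bounded by $4+2/p$. For a fixed population they are also symmetric.*

*Proof.* Put $\rho=2/p$ and $I_0=[2-\rho,\rho-2]$. Since $|u_i|\le2$, we have $I_0\subseteq[u_i-\rho,u_i+\rho]$. If $i$ is unobserved, draw $\widetilde u_i$ uniformly from $I_0$. Otherwise draw it uniformly from $[u_i-\rho,u_i+\rho]\setminus I_0$, which has length 4.

For the analysis, define $u_i$ for unobserved units too, using (1) with a fair sign. Given $u_i$, the density of $\widetilde u_i$ is $p/4$ on both pieces. So $\widetilde u_i$ is $u_i$ plus independent uniform noise on $[-\rho,\rho]$. The claims follow from (1). ∎

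We now build the learner. Put $J=\lfloor\log_2n\rfloor+1$, so that $L=4+12J$, and put $\gamma=8\ell^2/c_0$.

> **Algorithm 3: Learning an adjustment and a kernel**
>
> Place each unit of $R$ independently and uniformly in one of $R_1,\dots,R_J$. Set $U_1=[n]$. For $j=1,\dots,J$, while $U_j\neq\emptyset$:
>
> 1. Apply Lemma 9 on $U_j$, using the observations in $R_j$ and $p_j=1/(6J-j+1)$, to obtain $\widetilde u$.
> 2. Run Algorithm 2 on $(U_j,\widetilde u/L)$ to obtain $(\widehat\Sigma,g)$.
> 3. Let $G_j=\{i\in U_j:(\widehat\Sigma^{-1})_{ii}\le\gamma\}$. Set $\widehat f_{G_j}=Lg_{G_j}$ and $K_{G_jG_j}=(\widehat\Sigma^{-1})_{G_jG_j}/\gamma$.
> 4. Set $U_{j+1}=U_j\setminus(G_j\cup R_j)$.
>
> Set all other entries of $\widehat f$ and $K$ to zero.

The matrix $K$ is a block diagonal kernel. Step 2 of Algorithm 2 guarantees
$$\operatorname{tr}\widehat\Sigma^{-1}\le\frac{2|U_j|\ell}{c_0}\sum_{k\le|U_j|}\frac1k\le\frac{\gamma|U_j|}2 .$$
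Hence $|G_j|\ge|U_j|/2$. No unit remains after $J$ rounds, so the sets $G_j$ cover $R^c$.

Condition on $R_1,\dots,R_{j-1}$ and on everything used in rounds before $j$. This fixes $U_j$, which is disjoint from those sets, and it reveals no outcome or sign in $U_j$. Each unit of $U_j$ then belongs to $R_j$ independently with probability $p_j$. By Lemma 9, $\widetilde u/L=f_{U_j}/L+\xi$ with $\xi$ admissible.

Put $e=f_{U_j}-Lg$. By (3),
$$\mathcal L_{K,G_j}(f-\widehat f)\le e_{G_j}^\top K_{G_jG_j}^{-1}e_{G_j}\le\gamma\|e\|^2_{\widehat\Sigma}.$$
By Lemma 8, the conditional expectation of the right side is at most $2\gamma L^2\Phi^\circ(f/L)$. The loss adds over the blocks, so
$$\mathbb E\,\mathcal L_{K,R^c}(f-\widehat f)\le2J\gamma L^2\Phi^\circ(f/L)\le C\ell^5\Phi^\circ(f/L).$$

Lemma 5 now proves (a) and (b). The running time follows from Lemma 8. For the last assertion, apply (a) to each subpopulation and use that $F$ is star-shaped. The construction works on any subpopulation with the same $J$, $L$ and $\ell$. ∎

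## 5 The Gap Between One and Two Stages

### 5.1 Learning Which Partition to Balance

Suppose we are given $d$ partitions of the units, each with at most $M$ cells of size two or more. We are also given subspaces $W_1,\dots,W_d\subseteq\mathbb R^n$ of dimension at most $r$.

Let $H_j$ be the projection that averages within the cells of partition $j$, and put $\Omega_j=I-H_j^{\rm off}$. Then $0\preceq\Omega_j\preceq2I$, and
$$\|e\|^2_{\Omega_j}=\|(I-H_j)e\|_2^2+\sum_{\text{cells }B}\frac1{|B|}\sum_{i\in B}e_i^2 . \tag{7}$$
All the $\Omega_j$ have the same diagonal. This lets us compare the losses (7) without knowing the noise variances.

**Lemma 10.** *There is an unbiased two-stage experiment, running in time polynomial in $n$ and $d$, whose excess risk on every population is at most*
$$C\ell\Big(\min_{j,\ g\in W_j}\|f-g\|^2_{\Omega_j}+\sqrt{M\log2d}+r+\log2d\Big).$$
*If all cells are singletons, a Bernoulli experiment attains this bound without the factor $\ell$.*

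*Proof.* From the pilot, form $v_i=6u_i\mathbf 1\{i\in R\}$. The coordinates of $\xi=v-f$ are independent, have mean zero, and are bounded by 14.

Choose $(\widehat j,\widehat f)$ to minimize $\|v-g\|^2_{\Omega_j}$ over $j$ and $g\in W_j$. Return $\widehat f$ and $K=\sum_B\mathbf 1_B\mathbf 1_B^\top$, the sum being over the cells of partition $\widehat j$. Taking $b$ in (2) to be the vector of cell means shows that $\mathcal L_{K,[n]}(e)\le\|e\|^2_{\Omega_{\widehat j}}$. If all cells are singletons, then $\Omega_j=I$, and we return $K=0$ instead.

For $g\in W_j$,
$$\|v-g\|^2_{\Omega_j}-\|\xi\|_2^2=\|f-g\|^2_{\Omega_j}+2\xi^\top\Omega_j(f-g)-\xi^\top H_j^{\rm off}\xi .$$
Let $\Pi_j$ project onto $\Omega_j^{1/2}\operatorname{span}(f,W_j)$, and put
$$\Delta_1=\max_j|\xi^\top H_j^{\rm off}\xi|,\qquad\Delta_2=\max_j\|\Pi_j\Omega_j^{1/2}\xi\|_2^2 .$$
The cross term has absolute value at most $\frac12\|f-g\|^2_{\Omega_j}+2\Delta_2$. Comparing the minimizer with any $(j,g)$ gives
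$$\|f-\widehat f\|^2_{\Omega_{\widehat j}}\le3\|f-g\|^2_{\Omega_j}+4\Delta_1+8\Delta_2 .$$

The matrix $H_j^{\rm off}$ has zero diagonal, norm at most one, and squared Frobenius norm at most $M$. So (4) gives $\mathbb E\Delta_1\le C(\sqrt{M\log2d}+\log2d)$. The matrix $\Omega_j^{1/2}\Pi_j\Omega_j^{1/2}$ has rank at most $r+1$ and norm at most 2. So (4) gives $\mathbb E\Delta_2\le C(r+\log2d)$. Lemma 5 finishes the proof. ∎

### 5.2 Lower Bounds

Let $n$ be prime, and identify the units with $\{0,\dots,n-1\}$. Let $\pi_1,\dots,\pi_d$ be the $d=n(n-1)$ permutations $i\mapsto\alpha i+\beta\pmod n$ with $\alpha\ne0$.

**Lemma 11.** *Let $\psi_1,\dots,\psi_M$, with $M\ge2$, be nonnegative unit vectors with disjoint supports. Suppose $F\cap[-1,1]^n$ contains $a\sum_b\theta_b\,\psi_b\circ\pi_j$ for all $j$ and all $\theta\in\{\pm1\}^M$. The worst-case risk of an experiment on all $n$ units, over fixed populations with $\mu\in F$, is at least $ca^2M-1/n$ in each of these cases:*

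*(i) the experiment has one stage and $a^2\le1/(8\ell)$;*

*(ii) the experiment is arbitrary and $a^2\le1/(8\ell^2\sqrt M)$.*

The proof is in Appendix B. To apply the lemma, put $m=\lfloor n/M\rfloor$ and split the first $mM$ integers into $M$ consecutive *blocks* of length $m$.

### 5.3 Proof of Theorem 2

*Upper bounds.* Put $r=\lceil n^{1/10}\rceil$ and $M=r^4$. Partition $j$ groups the units according to which of $M$ equal subintervals of $[0,1]$ contains covariate $j$. Let $W_j$ consist of the functions of covariate $j$ that are constant on each of $r$ equal subintervals.

If $f\in F_X$ depends on covariate $j$, some $g\in W_j$ has $\|f-g\|_\infty\le1/r$. The subintervals are nested, so $H_jg=g$. By (7),
$$\|f-g\|^2_{\Omega_j}\le n/M^2+M/r^2\le Cn^{1/5}.$$
Lemma 10 gives the bound on $V_2$.

For $V_0$, use singleton cells and $r=\lceil n^{1/3}\rceil$. The bound becomes $C(n/r^2+r+\log2d)\le Cn^{1/3}$. The same parameters work on every subpopulation.

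*Lower bounds.* Take $X_{ij}=\pi_j(i)/n$. On block $b$, let $\psi_b$ be proportional to the tent $\min(i,m-i)$, $0\le i<m$, and let it vanish elsewhere.

The tent has squared norm at least $cm^3$. So consecutive entries of $a\sum_b\theta_b\psi_b$ differ by at most $1/n$ whenever $a^2\le cn/M^3$. Linear interpolation then gives a 1-Lipschitz $\varphi$ with $\varphi(0)=0$, and the vectors of Lemma 11 lie in $F_X$.

Apply case (i) with $M=\lfloor n^{1/3}\rfloor$ and $a^2=c/\ell$. Apply case (ii) with $M=\lfloor n^{2/5}\rfloor$ and $a^2=cn^{-1/5}/\ell^2$. ∎

### 5.4 Proof of Theorem 3

*(a)* Take a procedure with $\sup_F\Phi\le V$. We construct a learner with $K=0$.

Split the pilot at random into $R_1$ and $R_2$. Apply Lemma 9 to $R_1$ with $p=1/12$, and run Algorithm 2 on $([n],\widetilde u/28)$. Put $e=f-28g$. Since $f/28\in F$, Lemma 8 gives $\mathbb E\|e\|^2_{\widehat\Sigma}\le CV$.

Let $W$ be the span of the bottom $k$ eigenvectors of $\widehat\Sigma$. Step 2 of Algorithm 2 gives
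$$\mathbb E\operatorname{dist}(e,W)^2\le\frac{Cn\ell V}{k+1},$$
and the distance is zero if $k=n$.

Condition on $R_1$ and on this computation. On $U=R_1^c$, the variables $v_i=11u_i\mathbf 1\{i\in R_2\}$ are independent, with mean $f_i$ and variance at most 44. Let $\widehat f_U$ be the projection of $v$ onto the restriction of the affine space $28g+W$ to $U$. Then, conditionally,
$$\mathbb E\|\widehat f_U-f_U\|_2^2\le\operatorname{dist}(e,W)^2+44k .$$
Take $k=\min(n,\lfloor\sqrt{n\ell V}\rfloor)$ and apply Lemma 5. The same argument applies to every subpopulation. Finally let $V$ decrease to $V_\infty(F)$.

*(b)* Consider the partition into the $M$ blocks and one leftover cell, and pull it back by each $\pi_j$. Let $F$ consist of the vectors with $\|f\|_\infty^2\le M/n$ that are constant on the cells of one of these partitions. This class is star-shaped.

Apply Lemma 10 with $W_j=\{0\}$. On every subpopulation, (7) gives $\min_j\|f\|^2_{\Omega_j}\le(M+1)M/n$. Since $\sqrt M\le M^2/n$, we obtain $V_2(F)\le C\ell^{3/2}M^2/n$.

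For the lower bound, apply Lemma 11(i) with normalized block indicators and $a^2=1/(8\ell)$. Its vectors lie in $F$ because $a^2/m\le M/n$. ∎

## 6 Conclusion

For bounded outcomes, star-shaped classes and guarantees that hold on subpopulations, two stages attain the minimax error of fully sequential experiments up to logarithms. They do so with an exactly unbiased estimator. The second stage can give a polynomial gain, and at most squares the normalized error, again up to logarithms.

We have not optimized the logarithmic factors or the running time of the general conversion. We do not know whether Theorem 1 holds with a constant factor, or without the requirement on subpopulations. Experiments that enroll only a small part of the population, the other setting of [9], remain to be treated.

## A The Balancing Design

*Proof of Lemma 4.* Restrict all vectors and matrices to $A$, and put $\lambda=24\ell$.

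The variable $w_i$ is independent of $z_{<i}$, so $\mathbb E[z_i\mid z_{<i}]=\beta_i$. Since $\beta_i$ is an odd function of $z_{<i}$, the vectors $z$ and $-z$ have the same law. Hence $\mathbb Ez=0$.

The variables $\eta_i=z_i-\beta_i$ are martingale differences with conditional range 2, and $\mathbb E\eta\eta^\top\preceq I$. Let $B$ be the strictly lower triangular part of $K/\lambda$, and put $\widetilde z=(I+B)^{-1}\eta$. We have
$$(I+B)^\top(I+B)\succeq I+B+B^\top\succeq(1-1/\lambda)I+K/\lambda\succeq(I+K)/\lambda . \tag{8}$$
Thus $\mathbb E\widetilde z\widetilde z^\top\preceq\lambda(I+K)^{-1}$.

On the event $\|B\widetilde z\|_\infty\le1/2$, induction on $i$ shows that no clipping occurs and $z=\widetilde z$. The coordinate $(B\widetilde z)_i$ is a fixed linear form in $\eta$. By (8) for the indices below $i$, its coefficients have squared norm at most
$$\lambda^{-1}K_{i,<i}(I+K_{<i,<i})^{-1}K_{<i,i}\le K_{ii}/\lambda\le1/\lambda .$$
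Azuma's inequality and a union bound give $\Pr(z\ne\widetilde z)\le2ne^{-\lambda/8}=(2n)^{-2}$.

Since $zz^\top\preceq nI$ and $I+K\preceq2nI$,
$$\mathbb Ezz^\top\preceq\lambda(I+K)^{-1}+\frac{I}{4n}\preceq(\lambda+1)(I+K)^{-1}.$$
Finally, $\lambda+1\le25\ell$. ∎

## B Lower Bounds for Adaptive Experiments

*Proof of Lemma 11.* Write $\psi_{jb}=\psi_b\circ\pi_j$ and $\Psi=\frac1d\sum_{j,b}\psi_{jb}\psi_{jb}^\top$.

The permutations $\pi_j$ form a 2-transitive group. So $\Psi$ has constant diagonal $M/n$, and all its off-diagonal entries equal
$$\frac{\sum_b\left((\mathbf 1^\top\psi_b)^2-1\right)}{n(n-1)}\in[0,1/n].$$
Here we used that $1\le(\mathbf 1^\top\psi_b)^2\le|\operatorname{supp}\psi_b|$. Consequently
$$z^\top\Psi z\ge M-1\ge M/2\qquad\text{for every }z\in\{\pm1\}^n. \tag{9}$$

We use a random-sign prior, as in [13]. Draw $j$ and $\theta$ uniformly, and put $f=a\sum_b\theta_b\psi_{jb}$. Replay $u=f+\xi$ on the whole population, where $\xi\sim N(0,\sigma^2I)$ and $\sigma^2=1/(8\ell)$.

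The event $\|\xi\|_\infty>1$ has probability at most $(2n)^{-3}$. Conditionally on its complement, the coordinates of $\xi$ are independent, symmetric and bounded by one. Let $V$ be the worst-case risk of the experiment. Since $(h-z^\top f)^2\le4n^2$, case (a) of Lemma 6 gives
$$\mathbb E(h-z^\top f)^2\le V+1/n .$$

Put $\kappa=a/\sigma$ and $g_{jb}=\psi_{jb}^\top u/\sigma$. Given $(\omega,u,j)$, both $z$ and $h$ are fixed, and the $\theta_b$ are independent with variances $\operatorname{sech}^2(\kappa g_{jb})$. Therefore
$$V+1/n\ge a^2\,\mathbb E\sum_b\operatorname{sech}^2(\kappa g_{jb})\,(z^\top\psi_{jb})^2 . \tag{10}$$

*Case (i).* Here $\kappa\le1$, and $z$ is independent of $(j,u)$. Given $j$, the variable $g_{jb}$ is $\kappa\theta_b$ plus a standard Gaussian. So $\mathbb E[\operatorname{sech}^2(\kappa g_{jb})\mid j]\ge c$, and (9) and (10) give the claim.

*Case (ii).* Here $\kappa^2\le1/(\ell\sqrt M)$. Given $j$, the density of $u$ relative to $P_0=N(0,\sigma^2I)$ is
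$$\Lambda_j=\prod_be^{-\kappa^2/2}\cosh(\kappa g_{jb}).$$
Under $P_0$, for each $j$ the $g_{jb}$ are independent standard Gaussians. Let $\mathcal E$ be the event that
$$g_{jb}^2\le8\ell\ \text{ for all }j,b,\qquad\text{and}\qquad\sum_bg_{jb}^2\ge M-4\sqrt{M\ell}\ \text{ for all }j .$$
The Gaussian tail bound and the inequality $\Pr(\chi^2_M\le M-2\sqrt{Mx})\le e^{-x}$ of [14] give $P_0(\mathcal E^c)\le(2n^3+n^2)e^{-4\ell}\le1/2$.

Using $\log\cosh x\ge x^2/2-x^4/12$, we find that on $\mathcal E$, for every $j$,
$$\log\Lambda_j\ge-2\kappa^2\sqrt{M\ell}-\tfrac{16}3\kappa^4M\ell^2\ge-8 .$$
Also $\kappa^2g_{jb}^2\le8$ on $\mathcal E$, so $\Lambda_j\operatorname{sech}^2(\kappa g_{jb})\ge c$ for all $j$ and $b$. The vector $z$ is a function of $(\omega,u)$ alone. Changing measure in (10) and applying (9) gives
$$V+1/n\ge ca^2\,\mathbb E_{P_0}\big[\mathbf 1_{\mathcal E}\,z^\top\Psi z\big]\ge ca^2M/4 . \qquad ∎$$
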